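# Exact Equilibria in Generalized Lottery Blotto Games with Many Battlefields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Generalized Lottery Blotto game, players with fixed budgets and their own valuations compete on $n$ battlefields, each decided by a contest success function (CSF). Vu, Loiseau and Silva obtained approximate equilibria when the CSF approaches the winner-takes-all rule as $n$ grows. We prove two results on exact equilibria.

First, for any number of players and possibly discontinuous CSFs, an equilibrium exists once every battlefield carries a sufficiently small share of the value. We assume that ties can be won by outbidding, that ties are shared, and that an overwhelming bid almost wins. Some bound on the shares is necessary, even in the classical Colonel Blotto game.

Second, for two players with values bounded above and below, and for a class of scale-invariant CSFs, we characterize all equilibria once $n$ exceeds a constant times the budget ratio. Their payoffs, winning probabilities and expected allocations are exactly those of the Colonel Blotto game. The class contains the serial CSF with any exponent $R>1$, whose equilibrium marginals we give in closed form. It also contains the power form with $R\ge2$ mixed with any positive weight of the winner-takes-all rule. For the unmixed power form, the characterization fails.

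## 1. Introduction

In the *Colonel Blotto game*, rivals divide fixed budgets among battlefields, and each battlefield goes to the highest allocation. In advertising, lobbying or electoral campaigns, a larger allocation only improves the chance of winning. The *Generalized Lottery Blotto game* (GLB game) of Vu, Loiseau and Silva (2019) captures this with an arbitrary monotone CSF. It also allows unequal budgets and player-specific values. The winner-takes-all case is the *Generalized Colonel Blotto game* (GCB game).

Those authors show that strategies designed for the GCB game are approximate equilibria of the GLB game when the noise is very small. For the power and logit forms, a relative error $\varepsilon$ is guaranteed for an exponent $R$ of order $(n/\varepsilon)\ln(1/\varepsilon)$. They leave two questions open. Does an exact equilibrium exist, at least when the battlefields are numerous? And what are the equilibria of the GLB game?

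*Our first contribution is an existence theorem* (Theorem 4.1). It allows any number of players and a different discontinuous CSF on each battlefield, subject to three conditions on ties and large bids. It requires that no battlefield be too valuable. The conditions hold with bounded pre-allocations and equally split ties, the setting in which Sion and Wolfe (1957) found a game without a value. Conversely, one valuable battlefield can destroy existence in the constant-sum Colonel Blotto game, for any $n$ large enough, whenever the weaker player gets a positive share of ties (Proposition 4.2).

*Our second contribution is a complete characterization of the equilibria for a class of noisy CSFs* (Theorem 5.1). It concerns two players, values bounded above and below, and $n\ge CX_B/X_A$, where $X_A\le X_B$ are the budgets. Within this class the noise changes the strategies but has no effect on the equilibrium payoffs. The noise need not vanish as $n$ grows. In particular, we solve the game with the serial CSF of Alcalde and Dahm (2007) for every fixed $R>1$ and all large $n$. The class cannot be enlarged to include the power form (Proposition 5.4).

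### 1.1. Related Work

For the two-player GCB game, Kovenock and Roberson (2021) solve the relaxation in which budgets hold in expectation. Perchet, Rigollet and Le Gouic (2024) determine when its marginals can be coupled into feasible strategies, using Wang and Wang (2016). Bichler and Ghosh (2026) give exact samplers. They also point out that the hypotheses of general existence theorems can fail in this game. Boix-Adserà, Edelman and Jayanti (2021) solve symmetric multiplayer cases. With pre-allocations, Vu and Loiseau (2021) obtain approximate equilibria.

For noisy CSFs, the exact solutions known to us concern mainly pure equilibria with ratio-form CSFs (Friedman, 1958; Xu and Zhou, 2018; Li and Zheng, 2022).

A *single* sufficiently decisive contest with linear costs is known to have the payoffs of an all-pay auction (Baye, Kovenock and de Vries, 1994; Alcalde and Dahm, 2010; Ewerhart, 2015, 2017). Our candidate marginals (3.1) come from Alcalde and Dahm (2010). These results do not settle the GLB game. Hard budgets may make the candidates infeasible, and they may create equilibria that no Lagrange multiplier supports.

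Our existence proof passes to a limit of auxiliary equilibria and shows that ties disappear. This plan comes from Simon and Zame (1990), Reny (1999) and Jackson and Swinkels (2005). The added difficulty is that a player who has spent her budget must give up one tie in order to win others.

### 1.2. Roadmap and Notation

Section 2 defines the games and Section 3 collects preliminaries. Section 4 treats existence, Section 5 characterizes the equilibria, and Section 6 concludes. The proofs are in the appendices.

We write $|Z|$ for the Lebesgue measure of a set $Z$, $\mathrm U(Z)$ for the uniform distribution on it, and $\delta_x$ for a point mass. If $Y\sim\mu$, then $\mu_s$ is the distribution of $sY$. Distributions are identified with their distribution functions. Equilibrium means exact Nash equilibrium in mixed strategies.

## 2. Games Formulation

### 2.1. The Generalized Lottery Blotto Game

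There are $k\ge2$ players and $n$ battlefields. Player $P$ has a budget $X_P>0$ and values $w_i^P>0$. She chooses bids $x_i^P\ge0$ with $\sum_ix_i^P\le X_P$.

**Definition 2.1.** A *CSF* is a Borel map $\zeta=(\zeta^P)_P$ on $\mathbb R_{\ge0}^k$ such that:

- (C1) the $\zeta^P$ are non-negative and sum to $1$;
- (C2) $\zeta^P$ is non-decreasing in the bid of $P$ and non-increasing in the other bids.

In the *GLB game* with CSFs $\zeta_1,\dots,\zeta_n$, player $P$ receives $\sum_iw_i^P\zeta_i^P(x_i)$, where $x_i$ is the vector of bids on battlefield $i$.

The model of Vu, Loiseau and Silva has two players, $A$ and $B$, with $X_A\le X_B$ and a common CSF. In the GCB game, $A$ receives the share $\alpha\in[0,1]$ of a tied battlefield.

Let $W_P=\sum_iw_i^P$ and $v_i^P=w_i^P/W_P$. We use the parameters
$$\bar v=\max_{i,P}v_i^P,\qquad \kappa=\max_{i,P,Q}\frac{v_i^P}{v_i^Q},\qquad r=\max_{P,Q}\frac{X_P}{X_Q},\qquad X_{\rm tot}=\sum_PX_P .$$
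*Assumption (A0)* says that all values lie in an interval $[\underline w,K\underline w]$ with $\underline w>0$. It implies $\bar v\le K/n$ and $\kappa\le K^2$.

### 2.2. Scale-invariant Contest Success Functions

Let $h:[0,\infty]\to[0,1]$ be non-decreasing, with $h(0)=0$ and $h(t)+h(1/t)=1$. It defines the two-player *scale-invariant CSF*
$$\zeta^A(x,y)=h(x/y),\qquad \zeta^B(x,y)=h(y/x).$$
At $(0,0)$ the shares are $\alpha$ and $1-\alpha$. The function $h$ is determined by its values for $t<1$. There, the winner-takes-all rule has $h(t)=0$, the *power form* has $h(t)=t^R/(1+t^R)$, and the *serial CSF* has $h(t)=t^R/2$.

## 3. Preliminaries

Fix a scale-invariant CSF. In the *contest with prizes* $a,b>0$, the players choose bids $x,y\ge0$ and receive $a\zeta^A(x,y)-x$ and $b\zeta^B(x,y)-y$.

**Definition 3.1.** A distribution $\mu$ on $(0,\infty)$ is *dissipating* for $h$ if it has mean $1/2$ and
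$$H_\mu(x):=\int h(x/y)\,d\mu(y)\le x\qquad\text{for all }x\ge0 .$$

By symmetry, $\int H_\mu\,d\mu=1/2$. Hence $H_\mu(x)=x$ for $\mu$-almost every $x$, and $\mu$ is carried by $(0,1]$. For the winner-takes-all rule, $\mathrm U[0,1]$ is dissipating.

With $m=\min\{a,b\}$, define
$$F^*=\Big(1-\frac mb\Big)\delta_0+\frac mb\,\mu_m,\qquad G^*=\Big(1-\frac ma\Big)\delta_0+\frac ma\,\mu_m. \tag{3.1}$$
Against $G^*$, every bid earns $A$ at most $a-m$, and $F^*$ attains this bound. The same holds with the roles exchanged. So $(F^*,G^*)$ is an equilibrium of the contest.

In a two-player GLB game, multipliers $\lambda_A,\lambda_B>0$ define $a_i=w_i^A/\lambda_A$, $b_i=w_i^B/\lambda_B$, $m_i=\min\{a_i,b_i\}$ and distributions $F_i^*,G_i^*$. These spend the budgets on average exactly when
$$X_A=\sum_i\frac{m_i^2}{2b_i},\qquad X_B=\sum_i\frac{m_i^2}{2a_i}. \tag{3.2}$$
Let $\mathcal S$ be the set of solutions $(\lambda_A,\lambda_B)$. It does not depend on $h$, and it is non-empty (Kovenock and Roberson, 2021). Its elements correspond to the parameters $\gamma^*$ of Vu, Loiseau and Silva.

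Distributions are *jointly mixable* if they admit a coupling with constant sum. We use the following known result.

**Lemma 3.2** (Wang and Wang, 2016; Perchet, Rigollet and Le Gouic, 2024). *The distributions $(1-p_i)\delta_0+p_i\mathrm U[0,\ell_i]$ are jointly mixable if $\max_i\ell_i\le\frac12\sum_ip_i\ell_i$.*

## 4. Existence of Equilibria in the Generalized Lottery Blotto Game

### 4.1. Games with Small Battlefields

Let $\overline\zeta^P$ and $\underline\zeta^P$ be the upper and lower semicontinuous envelopes of $\zeta^P$ on $\mathbb R^k_{\ge0}$. Fix $\alpha_0\in(0,1]$ and a function $\tau:(0,1)\to[1,\infty)$. Consider the following conditions, for all $i$ and $P$.

- (C3) *Outbidding wins a tie.* If $x'$ is obtained from $x$ by strictly raising the bid of $P$, then $\underline\zeta_i^P(x')\ge\overline\zeta_i^P(x)$.
- (C4) *Ties are shared.* We have $\zeta_i^P\le\overline\zeta_i^P-\alpha_0\big(\overline\zeta_i^P-\underline\zeta_i^P\big)$.
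- (C5) *Overwhelming bids almost win.* There are $u_i\ge0$ with $\sum_iu_i\le X_{\rm tot}$ such that, for every $\delta\in(0,1)$, we have $\zeta_i^P(x)\ge1-\delta$ whenever $x^P>\tau(\delta)\big(u_i+\sum_{Q\ne P}x^Q\big)$.

Conditions (C3) and (C4) hold for every continuous CSF. Here are two discontinuous examples satisfying all three conditions.

(a) *Favoritism.* The highest score $q_i^Px^P+p_i^P$ wins, and ties are split equally. Suppose that $q_i^P\in[1/L,L]$, $p_i^P\ge0$ and $\sum_i\max_Pp_i^P\le LX_{\rm tot}$. Then one can take $\alpha_0=1/2$ and $\tau\equiv L^2$.

(b) *Any scale-invariant CSF* with $h(0+)=0$ and $0<\alpha<1$, where $h$ takes the midpoint value at each jump.

**Theorem 4.1.** *Consider a GLB game satisfying (C3)–(C5). Put*
$$\theta(\delta)=\frac{\delta}{3kr\,\tau(\delta)},\qquad \delta_*=\frac{\theta(1/4)}{16\kappa},\qquad N=\big\lfloor\max\{k\kappa,1/\alpha_0\}\big\rfloor,$$
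*and assume that $\bar v\le\delta_*\theta(\delta_*)/(N+1)$. Then:*

*(i) The game has an equilibrium in which, almost surely, the bids on each battlefield form a continuity point of its CSF.*

*(ii) If CSFs $\zeta_{i,j}$ converge pointwise to $\zeta_i$ as $j\to\infty$, then every weak limit point of equilibria of the corresponding games is such an equilibrium.*

Under (A0), the hypothesis on $\bar v$ holds for all $n\ge n_0(k,K,r,\alpha_0,\tau)$. In example (a), $n_0$ is polynomial in $k,K,r,L$.

The proof is in Appendix A. Intuitively, a player who is active on many battlefields can abandon her least valuable tie and win all the others. Each player must therefore obtain nearly all the value at stake in her ties. They cannot all do so unless that value is zero.

### 4.2. Games with a Valuable Battlefield

**Proposition 4.2.** *Consider a two-player GCB game with $\alpha>0$ and common values $w_i$, where $w_1>1$. Put $\ell_i=\min\{1,w_i\}$ and $S=\sum_i\ell_i^2/(2w_i)$. If*
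$$S>1,\qquad X_A=1,\qquad X_B=\sum_i\ell_i-S,$$
*then the game has no equilibrium.*

For identical battlefields, this covers all ratios $n/2<r<n-1$. In that range the proof uses the marginals of Roberson (2006), who avoids the problem by giving ties to $B$.

For another instance, fix $r>1$ and take $w_1$ slightly above $1$. Add many equal battlefields of total value $2r-2+1/w_1$. Then $X_B=r$ and $S=r-1+1/w_1>1$, and $\bar v\to1/(2r)$ as $w_1\downarrow1$. On the other hand, Lemma 3.2 gives an equilibrium for common values whenever $\bar v\le1/(2r)$ (Perchet, Rigollet and Le Gouic, 2024). So for $r>1$ and $\alpha>0$, the number $1/(2r)$ is the largest bound on $\bar v$ that guarantees existence.

## 5. Characterization of Equilibria in the Generalized Lottery Blotto Game

In this section there are two players, and all battlefields use the same scale-invariant CSF.

### 5.1. Equilibria with a Non-singular Dissipating Distribution

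**Theorem 5.1.** *Suppose that $h$ has a dissipating distribution $\mu$ whose absolutely continuous part is non-zero. There is $C=C(\mu,K)$ such that the following holds in every game satisfying (A0) with $n\ge CX_B/X_A$.*

*(i) For every $(\lambda_A,\lambda_B)\in\mathcal S$, there is an equilibrium with marginals $F_i^*,G_i^*$.*

*(ii) A pair of mixed strategies is an equilibrium if and only if, for some $(\lambda_A,\lambda_B)\in\mathcal S$, its marginals on each battlefield $i$ form an equilibrium of the contest with prizes $a_i,b_i$.*

*(iii) In such an equilibrium, the expected bids of $A$ and $B$ on battlefield $i$ and the probability that $A$ wins it are, respectively,*
$$\frac{m_i^2}{2b_i},\qquad \frac{m_i^2}{2a_i},\qquad 1-\frac{m_i}{a_i}+\frac{m_i^2}{2a_ib_i}.$$

Neither $\mathcal S$ nor the formulas in (iii) involve $h$, and the winner-takes-all rule satisfies the hypothesis. For large $n$, the GLB game therefore has exactly the equilibrium payoffs of the corresponding GCB game. With common values, $A$ obtains exactly the fraction $X_A/(2X_B)$ of the total.

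The proof is in Appendix C, with tools from Appendix B. Take any equilibrium, and let $\varepsilon$ be the most that a player could gain if her budget only had to hold in expectation. A standard argument bounds $\varepsilon$ by the value of two battlefields. This error is spread over $n$ contests, so a typical one is within $O(\varepsilon/n)$ of equilibrium. We show that a few typical battlefields can absorb the entire rounding needed to meet the hard budget. This gives $\varepsilon\le O(r/n)\,\varepsilon$, and hence $\varepsilon=0$.

### 5.2. Serial and Power-form Contest Success Functions

The hypothesis of Theorem 5.1 can be checked directly on $h$.

**Proposition 5.2.** *The function $h$ has a dissipating distribution with a non-zero absolutely continuous part in each of the following cases:*

*(a) $h(t)/t$ is non-decreasing on $(0,1)$, and $h(1-)<1/2$;*

*(b) $h$ is continuous, it is of class $C^3$ and not linear on $(0,1]$, and $t^3h''(t)$ is non-decreasing there.*

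Case (a) includes the rule that uses the power form with $R\ge2$ with probability $1-\eta$ and the winner-takes-all rule with probability $\eta$, for any $\eta\in(0,1]$. Case (b) includes all finite mixtures of serial CSFs with exponents above $1$. For a single serial CSF the answer is explicit.

**Corollary 5.3.** *Consider the serial CSF with $R>1$. Assume (A0) and $n\ge C(R,K)X_B/X_A$. Put*
$$\mu=\Big(1-\frac1R\Big)\mathrm U\Big[0,\frac R{R+1}\Big]+\frac1R\,\delta_{R/(R+1)} .$$
*The equilibria are exactly the pairs of mixed strategies whose marginals are given by (3.1), with this $\mu$, for some element of $\mathcal S$. Every element of $\mathcal S$ occurs.*

These marginals tend to the uniform-type distributions of the GCB game as $R\to\infty$.

The power form with $R\ge2$ also has a dissipating distribution, but it is discrete (compare Ewerhart, 2015). This changes the conclusion.

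**Proposition 5.4.** *Consider the power form with $R\ge2$, and fix $n$ and common values. For all but countably many budget ratios, no pair of mixed strategies has the marginals described in Theorem 5.1(ii).*

These three results are proved in Appendix D.

## 6. Conclusion

Under (C3)–(C5), GLB games with small battlefields have exact equilibria. For two players with bounded values and the CSFs of Proposition 5.2, all equilibria of large games split into independent contests, and their outcomes are those of the game without noise.

Several limits remain. Condition (C4) excludes rules that give a whole tie to one player. Theorem 5.1 treats only two players, and its couplings come from a separation argument, not from an algorithm. The exact equilibria for the power and logit forms remain undetermined.

## Appendix A. Proofs of Results in Section 4

### A.1. Proof of Theorem 4.1

*Step 1: Passing to a limit.* Call a sequence of CSFs $\zeta_{i,j}$ *approximating* if, whenever $x_j\to x$, all limit points of $\zeta^P_{i,j}(x_j)$ lie in $[\underline\zeta_i^P(x),\overline\zeta_i^P(x)]$.

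The averages $\zeta_{i,j}(x)=\int_{[0,1]^k}\zeta_i(x+u/j)\,du$ are approximating. They are continuous, so their games have equilibria (Glicksberg, 1952).

A pointwise convergent sequence is approximating too. For the upper bound, use (C2) to compare $x_j$ with the fixed point whose coordinates are $x^P+\eta$ and $(x^Q-\eta)_+$ for $Q\ne P$. Then let $j\to\infty$ and $\eta\to0$. The lower bound is symmetric.

It thus suffices to treat a weak limit $\sigma$ of equilibria along an approximating sequence. Pass to a subsequence on which the expected share of $P$ on battlefield $i$ converges, to $\pi_i^P$ say. Then $\sum_P\pi_i^P=1$. Put $\Pi_P=\sum_iv_i^P\pi_i^P$.

Fix $P$ and write $v_i=v_i^P$. Let $\overline H_i(t)$ and $\underline H_i(t)$ be the expectations of $\overline\zeta_i^P$ and $\underline\zeta_i^P$ when $P$ bids $t$ and the others follow $\sigma$. Skorokhod's representation, Fatou's lemma and the equilibrium inequalities give
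$$\pi_i^P\le\mathbb E_\sigma\overline\zeta_i^P,\qquad \sum_iv_i\underline H_i(x_i)\le\Pi_P\quad\text{for every feasible allocation }x. \tag{A.1}$$

*Step 2: Concentrated allocations are unprofitable.* Put $\Pi_P^0=\sum_iv_i\overline H_i(0)$. An allocation with all bids positive shows, by (C3) and (A.1), that $\Pi_P\ge\Pi_P^0$.

Let $\bar y_i$ be the expected total bid of the opponents on battlefield $i$. For $\delta\in(0,1)$ put
$$M_i=\tau(\delta)\,(u_i+\bar y_i/\delta)+X_{\rm tot}/(2n).$$
Markov's inequality and (C5) give $\underline H_i(M_i)\ge1-2\delta$. Also $\sum_iM_i<3\tau(\delta)X_{\rm tot}/\delta$, so $\theta(\delta)\sum_iM_i<X_P$.

The gains $g_i=v_i\big(\underline H_i(M_i)-\overline H_i(0)\big)$ lie in $[0,\bar v]$. Order the battlefields by decreasing $g_i/M_i$, and take the longest initial segment of cost at most $\theta(\delta)\sum_iM_i$. Its gain is at least $\theta(\delta)\sum_ig_i-\bar v$. Bid $M_i$ on this segment and divide the remaining budget among the other battlefields. By (C3) and (A.1),
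$$\Pi_P\ge\Pi_P^0+\theta(\delta)\big(1-2\delta-\Pi_P^0\big)-\bar v. \tag{A.2}$$

Apply (A.2) to an opponent $Q$ with $\delta=1/4$. This gives $\Pi_Q\ge\theta(1/4)/2-\bar v\ge4\kappa\delta_*$. Therefore
$$1-\Pi_P^0\ge1-\Pi_P\ge\sum_iv_i\pi_i^Q\ge\Pi_Q/\kappa\ge4\delta_* .$$
Now (A.2) with $\delta=\delta_*$ gives $\Pi_P-\Pi_P^0\ge2\delta_*\theta(\delta_*)-\bar v\ge N\bar v$. So $\sum_iv_i\overline H_i(x_i)\le\Pi_P$ whenever $x$ has at most $N$ positive coordinates.

*Step 3: Giving up one tie.* Put $J_i=\overline H_i-\underline H_i$. We claim that every feasible $x$ satisfies
$$\sum_iv_i\overline H_i(x_i)-\frac1{N+1}\sum_iv_iJ_i(x_i)\le\Pi_P. \tag{A.3}$$
By Step 2, we may assume that $x$ has at least $N+1$ positive coordinates. Among them choose $l$ minimizing $v_lJ_l(x_l)$. Remove a small amount from $x_l$ and divide it among all other battlefields. Apply (A.1), and let the amount tend to zero. Condition (C3) and the lower semicontinuity of $\underline H_l$ give $\sum_iv_i\overline H_i(x_i)-v_lJ_l(x_l)\le\Pi_P$. This implies (A.3).

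*Step 4: Ties have probability zero.* Put $\Delta_i=\sum_P\overline\zeta_i^P-1$. By (C1), $\underline\zeta_i^P\ge1-\sum_{Q\ne P}\overline\zeta_i^Q$, so $\overline\zeta_i^P-\underline\zeta_i^P\le\Delta_i$. Let $T=\sum_i(\min_Pv_i^P)\,\mathbb E_\sigma\Delta_i$. Integrating (A.3) against the strategy of $P$ gives
$$\sum_iv_i^P\big(\mathbb E_\sigma\overline\zeta_i^P-\pi_i^P\big)\le\frac{\kappa T}{N+1}.$$
Each bracket is non-negative, and for fixed $i$ the brackets sum over $P$ to $\mathbb E_\sigma\Delta_i$. Hence $T\le k\kappa T/(N+1)$, and so $T=0$.

It follows that every CSF is almost surely continuous at the bids, and that $\pi_i^P=\mathbb E_\sigma\zeta_i^P$. Thus $\Pi_P$ is the normalized payoff of $P$ under $\sigma$.

*Step 5: Deviations.* By (C4), an allocation $x$ has normalized payoff at most $\sum_iv_i\overline H_i(x_i)-\alpha_0\sum_iv_iJ_i(x_i)$. Since $\alpha_0\ge1/(N+1)$, this is at most $\Pi_P$ by (A.3). ∎

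### A.2. Proof of Proposition 4.2

Suppose that an equilibrium exists. Let $u$ be the payoff of $A$, and let $G_i$ be the marginals of $B$. The game is constant-sum.

Let $U\sim\mathrm U[0,1]$, and consider the bids $y_i=\min\{tw_iU,1+\eta\}$. For $t=1$ and $\eta=0$, their means sum to $X_B$. So for $t<1$ and sufficiently small $\eta>0$, the sum is at most $X_B$. Put $\ell_i'=\min\{tw_i,1+\eta\}$. The distributions of $\ell_i'-y_i$ have the form in Lemma 3.2, with $p_i=\ell_i'/(tw_i)$. Since $S>1$, they are jointly mixable when $t$ is close to $1$ and $\eta$ is small. The resulting strategy of $B$ holds $A$ to at most $1/t$. Hence $u\le1$.

By Lemma 3.2, $A$ has a feasible strategy with marginals $(1-p_i)\delta_0+p_i\mathrm U[0,\ell_i]$, where now $p_i=\ell_i/(Sw_i)<1$. Against the $G_i$ it earns
$$\frac1S\sum_i\Big(\ell_i-\int\min\{y,\ell_i\}\,dG_i(y)\Big)+\alpha\sum_iw_i(1-p_i)G_i(0).$$
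The first term is at least $(\sum_i\ell_i-X_B)/S=1$. Since $u\le1$, we obtain $u=1$, $G_1(1)=1$, and $G_i(0)=0$ for all $i$.

Moreover, almost every allocation of this strategy earns exactly $1$. Take such allocations with $x_1\uparrow1$. Their other coordinates tend to zero, so $w_1G_1(1-)=1$. Placing the whole budget on battlefield 1 then earns $1+\alpha(w_1-1)>u$, a contradiction. ∎

## Appendix B. Meeting a Budget Exactly

The first lemma is the usual Lagrangian selection argument (compare Aubin and Ekeland, 1976).

**Lemma B.1.** *Let $I=[0,M]$ and $\lambda\in\mathbb R$, or let $I=[0,\infty)$ and $\lambda>0$. Let $f_1,\dots,f_n$ be bounded and upper semicontinuous on $I$. Suppose that $\lambda$ is a local minimizer of*
$$D(\lambda)=\lambda X+\sum_i\sup_{x\in I}\big(f_i(x)-\lambda x\big).$$
*Then there are maximizers $z_i$ with $X-d\le\sum_iz_i\le X$, where $d$ is the largest of all the maximizers.*

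*Proof.* Let $z'$ consist of maximizers at a nearby $\lambda'$. Then
$$(\lambda'-\lambda)\Big(X-\sum_iz_i'\Big)\ge D(\lambda')-D(\lambda)\ge0. \tag{B.1}$$
Let $\lambda'\downarrow\lambda$ and $\lambda'\uparrow\lambda$. By upper semicontinuity, the limit points give two vectors of maximizers at $\lambda$, with sums at most $X$ and at least $X$. Pass from one to the other one coordinate at a time. ∎

The next lemma has an integer analogue in Lev (2010). We use the inequality of Raikov and Kneser (see Kneser, 1956): non-empty compact subsets of a circle of measure one satisfy $|Y+Y'|\ge\min\{1,|Y|+|Y'|\}$.

**Lemma B.2.** *For every $\delta\in(0,1]$ there is $L$ such that the sum of any $L$ compact subsets of $[0,1]$, each of measure at least $\delta$, contains an interval of length $1$.*

*Proof.* Let $Y\subset[0,L_0]$ be the sum of the first $L_0=\lceil2/\delta\rceil$ sets. For every $d\in(0,1]$, each set projects onto at least a fraction $\delta/2$ of the circle $\mathbb R/d\mathbb Z$. The projection of $Y$ is therefore compact and of full measure, so $Y+d\mathbb Z=\mathbb R$.

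For each remaining set $Z$, the set $Z-\min Z$ meets $[\delta/2,1]$ in measure at least $\delta/2$. Hence some $d\in[\delta/2,1]$ lies in $q\ge(L-L_0)\delta/2$ of these translates. The sum of the remaining sets thus contains a translate of $\{0,d,\dots,qd\}$. Finally, $Y+\{0,d,\dots,qd\}$ contains $[L_0,qd]$, which is long enough when $L$ is large. ∎

**Lemma B.3.** *For every $\Lambda\ge1$ there is $\Gamma\ge1$ with the following property. Let $M\ge\Lambda$, $0<\rho\le1$, $0\le X\le n$ and $\rho n\ge\Gamma M$. Suppose that:*

*(a) the distributions $F_i$ on $[0,M]$ satisfy $F_i\ge\rho\,\mathrm U(Z_i)$ as measures, where $Z_i\subset[0,\Lambda]$ and $|Z_i|\ge1/\Lambda$;*

*(b) their means $\bar x_i$ satisfy $|\sum_i\bar x_i-X|\le\rho n/\Gamma$;*

*(c) the bounded Borel functions $\varphi_i\ge0$ on $[0,M]$ have zeros $z_i$ with $|\sum_iz_i-X|\le M$.*

*Then there is $x\in[0,M]^n$ with*
$$\sum_ix_i=X,\qquad \sum_i\varphi_i(x_i)\le\frac{\Gamma M}{\rho n}\,E,\qquad\text{where }E=\sum_i\int\varphi_i\,dF_i .$$

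*Proof. Step 1: A cheap interval.* We have $\sum_i(z_i+\bar x_i)\le4n$. So at least $n/2$ indices satisfy both $\int\varphi_i\,dF_i\le4E/n$ and $z_i+\bar x_i\le16$.

Let $L_1$ be given by Lemma B.2 for $\delta=1/(4\Lambda^2)$. Choose a set $I$ of $L=L_1\lceil M\rceil$ such indices, which is possible when $\Gamma$ is large. For $i\in I$, Markov's inequality gives a compact subset of $Z_i$, of measure at least $1/(4\Lambda)$, on which $\varphi_i\le8E/(\rho n)$.

Apply Lemma B.2, rescaled by $\Lambda$, to $\lceil M\rceil$ groups of these subsets. Their sum contains a closed interval $J\subset[0,\Lambda L]$ of length $M$. Every total in $J$ can thus be reached on $I$ at cost at most $8LE/(\rho n)$.

It remains to choose the other coordinates with their sum in $X-J$. Every point of $X-J$ is within $d=M+(16+\Lambda)L$ of $s_0=\sum_{i\notin I}z_i$.

*Step 2: Room in both directions.* By (a), $\int|x-z_i|\,dF_i\ge\rho|Z_i|/4\ge\rho/(4\Lambda)$. By (b) and (c), $|\sum_i(\bar x_i-z_i)|\le2\rho n/\Gamma$. Hence, for both signs and for large $\Gamma$,
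$$\sum_{i\notin I}\int(x-z_i)_\pm\,dF_i\ \ge\ \frac{\rho n}{8\Lambda}-\frac{\rho n}\Gamma-16L\ \ge\ Q:=\frac{\rho n}{16\Lambda}\ \ge\ 2d .$$

*Step 3: Moving into the interval.* If $s_0\in X-J$, we are done. Suppose that $s_0$ lies below $X-J$; the other case is symmetric. Put $\omega=2E/Q$ and
$$B_i=\{x\in[z_i,M]:\varphi_i(x)\le\omega(x-z_i)\}.$$
The complements of the $B_i$ contribute at most $Q/2$ to $\sum_i\int(x-z_i)_+\,dF_i$. Indeed, if $E>0$ then $(x-z_i)_+\le\varphi_i(x)/\omega$ on them, and if $E=0$ they contribute nothing. We can therefore choose $y_i\in B_i$ with $\sum_{i\notin I}(y_i-z_i)\ge Q/2\ge d$.

Replace $z_i$ by $y_i$, one index at a time. Each step is at most $M$, so the sum enters $X-J$. At that moment it has increased by at most $d$, at a cost of at most $\omega d$.

The total cost is at most $(8L+32\Lambda d)E/(\rho n)$. Both $L$ and $d$ are bounded by $M$ times a constant depending only on $\Lambda$. ∎

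**Lemma B.4.** *With the parameters of Lemma B.3, distributions satisfying (a) and $\sum_i\bar x_i=X$ are jointly mixable.*

*Proof.* We use the standard dual formulation (see Wang, 2015). Let $\Sigma=\{x\in[0,M]^n:\sum_ix_i=X\}$. The tuples of marginals of distributions on $\Sigma$ form a weakly compact convex set. If $(F_i)$ lies outside it, separation gives continuous $f_i$ with
$$\sum_i\int f_i\,dF_i>\max_{x\in\Sigma}\sum_if_i(x_i).$$
Since $0<X<nM$, the function $D$ of Lemma B.1 has a minimizer $\lambda$. Put $\varphi_i(x)=\max_y(f_i(y)-\lambda y)-f_i(x)+\lambda x$. Lemmas B.1 and B.3 give $x\in\Sigma$ with $\sum_i\varphi_i(x_i)\le\sum_i\int\varphi_i\,dF_i$. This contradicts the displayed inequality. ∎

## Appendix C. Proof of Theorem 5.1

### C.1. Stability of a Single Contest

Consider the contest with prizes $a,b$, and any bid distributions $F,G$ with finite means $\bar x,\bar y$. Let $\pi$ be the probability that $A$ wins. Let $H^A(x)$ be the right limit at $x$ of her winning probability against $G$. Put
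$$c=\max_{x\ge0}\big(aH^A(x)-x\big)\in[0,a],\qquad \varphi^A(x)=c+x-aH^A(x)\ge0 .$$
Define $H^B$, $d\in[0,b]$ and $\varphi^B$ in the same way for $B$. The players' regrets are $e^A=c+\bar x-a\pi$ and $e^B=d+\bar y-b(1-\pi)$. Both are non-negative. Put
$$g=\frac{e^A}a+\frac{e^B}b=\frac{c+\bar x}a+\frac{d+\bar y}b-1 .$$
Thus $(F,G)$ is an equilibrium exactly when $g=0$. Let $x^*=m^2/(2b)$ and $y^*=m^2/(2a)$ be the means of $F^*$ and $G^*$.

**Lemma C.1.** *For any dissipating distribution $\mu$:*

*(i) $\int\varphi^A\,dF^*\le ag$ and $\int\varphi^B\,dG^*\le bg$.*

*(ii) $|\bar x-x^*|\le3ag+3\sqrt{agx^*}$ and $|\bar y-y^*|\le3bg+3\sqrt{bgy^*}$.*

*(iii) If $g=0$, then $c=a-m$ and $\pi=1-m/a+m^2/(2ab)$. Moreover, $F$ and $G$ are carried by $\{x:H_\mu(x/m)=x/m\}$.*

*Proof.* A bid drawn from $\mu_s$ wins against $G$ with probability
$$1-\int H_\mu(y/s)\,dG(y)\ge1-\bar y/s. \tag{C.1}$$
So $F^*$ wins against $G$ with probability at least $(m-\bar y)/b$. Similarly, $G^*$ wins against $F$ with probability at least $(m-\bar x)/a$. Hence
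$$\begin{aligned}\frac1a\int\varphi^A\,dF^*+\frac1b\int\varphi^B\,dG^*&\le\frac{c+x^*}a-\frac{m-\bar y}b+\frac{d+y^*}b-\frac{m-\bar x}a\\&=g+\Big(1-\frac ma\Big)\Big(1-\frac mb\Big)=g .\end{aligned}$$
This proves (i). If $g=0$, then (C.1) with $s=m$ and its analogue for $F$ must be equalities. This gives the last claim in (iii).

Now put $s=a-c$ and $t=b-d$. If $s>0$, then (C.1) gives $c\ge a(1-\bar y/s)-s/2$, that is, $a\bar y\ge s^2/2$. This also holds when $s=0$. Likewise $b\bar x\ge t^2/2$. Expanding the definition of $g$ gives
$$abg=cd+\frac{(s-t)^2}2+\Big(a\bar y-\frac{s^2}2\Big)+\Big(b\bar x-\frac{t^2}2\Big),$$
and all four terms are non-negative.

Since $m=\min\{s+c,t+d\}$, both $|s-m|$ and $|t-m|$ are at most $|s-t|+\sqrt{cd}\le2\sqrt{abg}$. Therefore
$$|\bar x-x^*|\le ag+\frac{|t^2-m^2|}{2b}\le3ag+2\sqrt{2agx^*}.$$
This and its analogue prove (ii). If $g=0$, then $s=m$ and $\pi=(c+x^*)/a$, which completes (iii). ∎

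### C.2. Proof of the Theorem

Rescale so that the values lie in $[1,K]$, $X_B=n$ and $X_A=n/r$. The constants implied by $O(\cdot)$ and $\asymp$ depend only on $\mu$ and $K$. We take $n/r$ large in terms of them.

*Step 1: Sizes of the contests.* Take any positive multipliers for which the right-hand sides of (3.2) are within a factor $2$ of $X_A$ and $X_B$. Each of $a_i,b_i,m_i$ varies with $i$ by a factor of at most $K$. So $m_i^2\asymp a_i$ and $m_i^2\asymp b_i/r$. Since $r\ge1$, it follows that
$$a_i\asymp m_i\asymp1,\qquad b_i\asymp r .$$
By hypothesis, $\mu$ dominates a positive multiple of $\mathrm U(Z)$ for some $Z\subset[0,1]$ with $|Z|>0$. The $F_i^*$ therefore satisfy Lemma B.3(a) with $Z_i=m_iZ$, $\Lambda\asymp1$ and $\rho\asymp1/r$. The $G_i^*$ satisfy it with $\rho\asymp1$.

Take $M=\max\{\Lambda,2\max_ia_i\}$ for $A$ and $M=\max\{\Lambda,2\max_ib_i\}$ for $B$. For either player $P$,
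$$\rho n\asymp X_P,\qquad \frac M{\rho n}=O(r/n). \tag{C.2}$$

*Step 2: Sufficiency.* Suppose that the marginals of a profile are contest equilibria for an element of $\mathcal S$. By Lemma C.1(ii), both budgets are spent in expectation. For every feasible allocation $x$ of $A$,
$$\sum_iw_i^AH_i^A(x_i)\le\lambda_A\Big(\sum_ic_i+X_A\Big),$$
and the right-hand side is her current payoff. The same holds for $B$, so the profile is an equilibrium.

By Step 1 and Lemma B.4, the marginals $F_i^*$ and $G_i^*$ belong to feasible strategies. This proves (i) and the "if" part of (ii). Part (iii) follows from Lemma C.1.

*Step 3: Multipliers for an arbitrary equilibrium.* Fix an equilibrium, with unnormalized payoffs $\Pi_P$. Let $V_P$ be the supremum of the payoff of $P$ against her opponent's strategy when her budget need only hold in expectation. Put $\varepsilon=\max_P(V_P-\Pi_P)\ge0$.

As a function of her budget, $V_P$ is concave and non-decreasing. A supergradient $\lambda_P\ge0$ at $X_P$ minimizes, over $\lambda\ge0$, the function
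$$D_P(\lambda)=\lambda X_P+\sum_i\sup_{x\ge0}\big(w_i^PH_i^P(x)-\lambda x\big),$$
and $D_P(\lambda_P)=V_P$.

There is a feasible $z$ with $\sum_iw_i^PH_i^P(z_i)\ge V_P-K$. If $\lambda_P>0$, use Lemma B.1, since all maximizers are at most $K/\lambda_P$. If $\lambda_P=0$, take maximizers at a small $\lambda'>0$. They are feasible by (B.1), and the sum in question is at least $V_P-\lambda'X_P$.

Now give up one positive coordinate of $z$, if there is one, and raise all the others. This realizes the right limits elsewhere and loses at most $K$. Hence $\varepsilon\le2K$.

*Step 4: The multipliers are positive.* Let $Q$ be the opponent of $P$. On each battlefield, let $Q$ bid from $\mu_2$ with probability $X_Q/n$, and bid zero otherwise. By (C.1), this shows that $V_Q\ge X_Q/2$. Also $W_P-\Pi_P\ge\Pi_Q/K$. So, for $n/r\ge16K^2$,
$$W_P-V_P\ge\frac{V_Q}K-2\varepsilon\ge\frac{X_Q}{4K}.$$
Testing each supremum in $D_P$ with $\mu_s$ gives $V_P\ge W_P-KX_Q/s-n\lambda_Ps/2$ for all $s>0$. Thus $W_P-V_P\le\sqrt{2KnX_Q\lambda_P}$, and
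$$\lambda_P\ge\frac{X_Q}{32K^3n}.$$
In particular, $1/\lambda_P=O(r/n)X_P$ for both players.

*Step 5: The budget equations nearly hold.* Apply Section C.1 to each battlefield, with these multipliers. The identity $V_A=D_A(\lambda_A)$ gives
$$V_A-\Pi_A=\lambda_A\Big(\sum_ie_i^A+X_A-\sum_i\bar x_i\Big), \tag{C.3}$$
and similarly for $B$. Since all values are at least $1$, we get $\sum_ig_i\le2\varepsilon$.

By Steps 3 and 4, both $\sum_ia_ig_i$ and $X_A-\sum_i\bar x_i$ are $O(r/n)X_A$. The corresponding quantities for $B$ are $O(r/n)X_B$. Sum Lemma C.1(ii) over $i$ and apply the Cauchy–Schwarz inequality. This gives
$$\sum_ix_i^*=\big(1+O(\sqrt{r/n})\big)X_A,\qquad \sum_iy_i^*=\big(1+O(\sqrt{r/n})\big)X_B. \tag{C.4}$$
So Step 1 applies.

*Step 6: The error is zero.* Apply Lemma B.3 to the distributions $F_i^*$ and the functions $\varphi_i^A$, with $X=X_A-\eta$ for small $\eta>0$. Hypothesis (b) follows from (C.2) and (C.4), and hypothesis (c) from Lemma B.1. By Lemma C.1(i), we obtain $x$ with
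$$\sum_ix_i=X_A-\eta,\qquad \lambda_A\sum_i\varphi_i^A(x_i)\le O(r/n)\sum_iw_i^Ag_i=O(r/n)\,\varepsilon .$$
Add $\eta/n$ to every bid. The resulting allocation is feasible and earns at least
$$\sum_iw_i^AH_i^A(x_i)=V_A-\lambda_A\eta-\lambda_A\sum_i\varphi_i^A(x_i).$$
It cannot earn more than $\Pi_A$. Letting $\eta\to0$ gives $V_A-\Pi_A\le O(r/n)\,\varepsilon$. The same argument applies to $B$.

Hence $\varepsilon\le O(r/n)\,\varepsilon$, and $\varepsilon=0$ when $n/r$ is large. By (C.3), every $g_i$ vanishes and both budgets are spent. Lemma C.1(ii) then gives (3.2). This proves the "only if" part of (ii). ∎

## Appendix D. Proofs of Results in Section 5.2

### D.1. Proof of Proposition 5.2

*(a)* Put $\eta=1/2-h(1-)>0$. For $j\ge2$, consider the skew-symmetric matrix game with entries $h(x/y)-1/2-x+y$ on the grid $\{1/j,2/j,\dots,2\}$. An optimal strategy $\nu_j$ satisfies
$$H_{\nu_j}(x)-x\le c_j:=\tfrac12-\int y\,d\nu_j(y)$$
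on the grid, with equality on its support. Thus $c_j\ge-1/j$, and the support lies in $(0,1+1/j]$.

If $x$ is in the support and $x'>x$ is in the grid, then
$$\eta\,\nu_j([x,x'])\le H_{\nu_j}(x')-H_{\nu_j}(x)\le x'-x .$$
So $\nu_j(I)\le(|I|+1/j)/\eta$ for every interval $I$. A weak limit point $\mu$ therefore has a density bounded by $1/\eta$.

Since $h$ has countably many discontinuities, $H_\mu$ is continuous on $(0,\infty)$ and the inequalities pass to the limit. We get
$$H_\mu(x)\le x+c\quad\text{for all }x>0,\qquad c=\tfrac12-\int y\,d\mu(y)\ge0 .$$
As $\int H_\mu\,d\mu=1/2$, equality holds at all positive points of the support. It remains to show that $c=0$.

Let $x_0$ be the minimum of the support. If $x_0=0$, then $c=H_\mu(0+)=0$, because $h(t)\le t/2$ for $t<1$.

If $x_0>0$, choose $\delta>0$ with $(1+\delta)h(1-)\le1/2$, and put $x=(1+\delta)x_0$. For every $y>x_0$ we have $h(x/y)\ge(1+\delta)h(x_0/y)$. For $y>x$ this follows from the monotonicity of $h(t)/t$, and for $y\le x$ from the choice of $\delta$. Hence $x+c\ge H_\mu(x)\ge(1+\delta)(x_0+c)$, which forces $c=0$.

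*A consequence.* Suppose that $h$ is continuous and $h(t)/t$ is non-decreasing on $(0,1)$. Apply (a) to the CSF equal to $(1-\eta)h$ on $(0,1)$, and let $\eta\to0$. A weak limit point $\mu$ has mean $1/2$ and satisfies $H_\mu(x)\le x$ for $x>0$. Since $\mu(\{0\})\le H_\mu(x)$, it has no atom at zero. So $h$ has a dissipating distribution.

*(b)* If $t^3h''(t)$ were negative somewhere in $(0,1]$, then $h'$ would grow at least like $t^{-2}$ near zero. This is impossible, since $h$ is bounded. So $h$ is convex on $[0,1]$, and it has a dissipating distribution $\mu$ by the consequence above.

Let $\nu$ be the image of $\mu$ under the logarithm, and let $s_1$ be the maximum of its support. Put $\Psi(s)=h(e^s)$ and $\psi=\Psi'$. The function $\psi$ is even, continuous, non-negative and integrable. For $t=e^s<1$,
$$\psi''(s)-\psi(s)=\big(t^3h''(t)\big)'\ge0 .$$
Thus $\psi$ is convex on $(-\infty,0]$, both $\psi$ and $\psi'$ vanish at $-\infty$, and $\psi'(0-)>0$. As a distribution on $\mathbb R$,
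$$\psi''=\chi-2\psi'(0-)\,\delta_0,\qquad\text{with }\chi\in L^1\text{ and }\chi\ge\psi .$$

The function $u(s)=e^s-(\Psi*\nu)(s)$ is non-negative and of class $C^1$. Both $u$ and $v=u'$ vanish on the support of $\nu$ and at $-\infty$. On any component of $(-\infty,s_1)\setminus\operatorname{supp}\nu$,
$$v''-v=-(\chi-\psi)*\nu\le0 .$$
On a maximal interval where $v<0$, the function $v$ would be concave with zero limits at both ends, which is impossible. So $u$ is non-decreasing on the component. It vanishes at both ends, so it vanishes throughout.

Therefore $(\Psi*\nu)(s)=e^s$ for all $s\le s_1$. Differentiating three times gives
$$2\psi'(0-)\,\nu=\chi*\nu-e^s\qquad\text{on }(-\infty,s_1).$$
So $\nu$ is absolutely continuous there. It has positive mass there, since $\nu=\delta_{s_1}$ would make $h$ linear on $[0,1]$. ∎

### D.2. Proof of Corollary 5.3

Let $\xi,\xi'$ be independent, with distribution function $z^R$ on $[0,1]$. The serial CSF is $h(x/y)=\mathbb P(x\xi>y\xi')$. Put $q=R/(R+1)=\mathbb E\xi$, and let $Y\sim\mu$ be independent of $\xi,\xi'$. For every integer $j\ge0$,
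$$\mathbb E(Y/q)^j=\frac{R+j}{R(j+1)},\qquad \mathbb E\xi^j=\frac R{R+j}.$$
Hence $\mathbb EY=1/2$, and $Y\xi'$ is uniform on $[0,q]$. After taking logarithms, this is the factorization of the exponential distribution used by Gaver and Lewis (1980).

It follows that $H_\mu(x)=\mathbb E\min\{1,x\xi/q\}\le x$, with equality exactly when $x\le q$. So $\mu$ is dissipating, and Theorem 5.1 applies.

It remains to show that (3.1) is the only equilibrium $(F,G)$ of the contest. By Lemma C.1(iii), $G$ is carried by $[0,qm]$ and $c=a-m$. By Lemma C.1(i) and continuity, $H^A(x)=(a-m+x)/a$ on $(0,qm]$.

Now let $Y\sim G$, and let $\Phi$ be the distribution function of $Y\xi'$. Then
$$H^A(x)=Rx^{-R}\int_0^x\Phi(z)z^{R-1}\,dz .$$
This determines $\Phi$ on $[0,qm)$, and hence the distribution of $Y\xi'$. It therefore determines the moments of the bounded variable $Y$. Thus $G=G^*$, and by symmetry $F=F^*$. ∎

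### D.3. Proof of Proposition 5.4

For $R\ge2$, the function $h(t)/t=t^{R-1}/(1+t^R)$ is non-decreasing on $(0,1)$. By Section D.1, there is a dissipating distribution $\mu$. The function
$$H_\mu(x)=\int\frac{x^R}{x^R+y^R}\,d\mu(y)$$
is bounded and holomorphic in the sector $|\arg x|<\pi/(2R)$. It is not identically $x$, so $Z=\{x\ge0:H_\mu(x)=x\}$ is countable.

With common normalized values $v_i$, equations (3.2) give $m_i=2X_Bv_i$. Suppose that feasible strategies have the marginals in Theorem 5.1(ii). By Lemma C.1, player $A$ spends $X_A$ in expectation, and hence almost surely. Her bids also lie in $m_iZ$ almost surely. Therefore $X_A/X_B$ belongs to the countable set $2v_1Z+\dots+2v_nZ$. ∎
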